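# The Flop–Memory Trade-off of Cave-Filling Over Many Noise Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cave-filling problem (CFP) with $M$ resources can be solved in $O(M)$ floating point operations (flops). We ask how much of this work can be shared when one cave is solved at $Q$ noise levels. The setting is exact arithmetic with read-only input, $S$ real working registers, and free comparisons and index operations. Without peak powers, all the water levels are obtained in $O(M+Q)$ flops with $O(1)$ registers. With peak powers, we prove that $\Omega(M+M\sqrt{Q/S})$ flops are necessary in the worst case whenever $Q\le M$ or $QS^3\le M^2$. This holds even if the peak powers agree to within a factor $1+\delta$, for any fixed $\delta>0$. A randomized algorithm matches the bound to within $O(\log^3M)$ when $QS^3\le M^2$ and $S$ exceeds a constant. We also show that the optimal powers, as a function of the noise level, have $\Theta(M+\min\{\delta,1\}M^2)$ affine pieces in the worst case. The flop bounds extend to weighted CFPs with minimum powers.**

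***Index Terms*—Cave-filling, peak power constraint, number of flops, time–space trade-off, lower bound.**

## I. Introduction

Waterfilling divides a power budget among parallel resources by pouring it over a staircase of noise floors. When each resource also has a peak power, a second staircase forms a ceiling, and the task becomes the Cave-Filling Problem (CFP) [1]–[3].

One cave often has to be solved at many noise levels, with all floors multiplied by a common factor while the budget and peak powers stay fixed. This happens:

a) when a system is evaluated over a grid of signal-to-noise ratios;

b) when water levels are tabulated for different path losses; and

c) when the budget is varied and the peak powers are proportional to it, which is the same problem after rescaling.

We call this task a *sweep*. Earlier work concerns single instances, solution paths, or geometric summation.

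For a single instance, the geometric algorithm of [4] takes $O(M^2)$ flops. Naidu, Khan and Hanzo [1] give a count of $16M+9$ for sorted floors, with comparisons left uncounted. Linear time is also attainable by median search [5], [6], and [7] treats recent threshold methods. Repeating a linear-time solver costs $O(MQ)$ for a sweep. We know of no earlier lower bound for sweeps beyond the trivial $\Omega(M+Q)$.

The solution path of a sweep is the projection of a ray onto a box cut by one hyperplane. Projection paths have linearly many pieces for the simplex and the hypercube [8], whereas general parametric quadratic programs can have exponentially many [9].

For summing $M$ weights over $M$ halfplanes, Chazelle proved an $\Omega(M^{4/3})$ bound when subtraction is forbidden [10], and an $\Omega(M\log M)$ bound for additions and subtractions [11]. Neither model covers CFP algorithms, which use all four operations.

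In this paper we show that every planar configuration of lines and points, up to an affine change of coordinates, occurs as ceilings and water levels of one cave with nearly equal peak powers. We deduce the worst-case size of the solution path and an unconditional lower bound on the flops of a sweep with limited memory. The latter combines the segment method of Grigoriev and Tompa [12], [13] with the Szemerédi–Trotter theorem [14]. Our algorithm adapts random sampling methods from range searching [15], [16].

Section II defines the sweep and gives the lower bounds. Section III develops the algorithm, and Section IV adds weights and minimum powers. Section V contains an example, and Section VI concludes.

## II. The Cave-Filling Sweep

Subsection II-A fixes the problem and the cost model, and Subsection II-B gives the basic construction. It is applied to the solution path in Subsection II-C and to flops in Subsection II-D.

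### A. The Sweep

A *cave* consists of floor coefficients $n_i>0$ and peak powers $p_i>0$, for $i\le M$, and a budget $0<P_t<\sum_i p_i$. At noise level $\sigma>0$ the CFP is

$$\max\ \sum_{i=1}^M\log_2\Big(1+\frac{P_i}{\sigma n_i}\Big)\quad\text{subject to}\quad \sum_{i=1}^M P_i\le P_t,\quad 0\le P_i\le p_i. \tag{1}$$

Resource $i$ has floor $\sigma n_i$ and ceiling $\sigma n_i+p_i$. With $z^+=\max\{z,0\}$, the water held below height $\mu$ is

$$V(\sigma,\mu)=\sum_{i=1}^M\big[(\mu-\sigma n_i)^+-(\mu-\sigma n_i-p_i)^+\big]. \tag{2}$$

The *water level* $\mu(\sigma)$ is the least solution of $V(\sigma,\mu)=P_t$. The optimal powers are [1], [3]

$$P_i(\sigma)=\min\{(\mu(\sigma)-\sigma n_i)^+,\,p_i\}. \tag{3}$$

They are continuous in $\sigma$, because (1) has a continuous objective, a fixed compact feasible set and a unique optimum. The *state* of a resource is *dry* if $P_i=0$, *peaked* if $P_i=p_i$, and *free* otherwise. The *ripple* of the cave is $p_{\max}/p_{\min}-1$.

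*Definition 1 (Sweep):* Given a cave and $\sigma_1<\dots<\sigma_Q$, output $\mu(\sigma_1),\dots,\mu(\sigma_Q)$.

Any desired power then follows from (3) in two flops.

*Definition 2 (Algorithm with $S$ Registers):* The input is read-only, and there are $S$ real registers, initially zero. A flop applies one of $+,-,\times,\div$ exactly to two operands and writes the result to a register. An operand is an input, a register or a constant. The instructions are chosen by a *controller* with unlimited discrete memory and random bits. The controller's work is free, as are its comparisons between operands. Answers are copied from registers to a write-only output, in any order.

This follows the accounting of [1], with the real-valued memory made explicit. In particular, sorting the inputs is free.

*Proposition 1: Without peak powers, a sweep takes $O(M+Q)$ flops and $O(1)$ registers.*

*Proof:* Sort the $n_i$ in ascending order. Maintain $K$, initially $M$, and $F=\sum_{i\le K}n_i$. For $q=1,\dots,Q$, decrease $K$ while $\sigma_q(Kn_K-F)\ge P_t$, and output $(P_t+\sigma_qF)/K$. A dry resource stays dry as $\sigma$ grows, so $K$ never has to increase. □

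### B. Embedding Points and Lines in a Cave

The ceilings are lines in the $(\sigma,\mu)$ plane. The next theorem steers the water level through prescribed points among these lines, although the budget is fixed.

*Theorem 1: Consider $m$ lines $y=\alpha_i\sigma+\beta_i$, $J$ points $(s_j,y_j)$ with $0<s_1<\dots<s_J$, and an integer $h\ge1$. There are $A,\varepsilon>0$ and a cave with $m+(h+1)J$ resources and ripple less than $2/h$ having the following property. In the vertical coordinate $y$ defined by*

$$\mu=A\sigma+1+\varepsilon y, \tag{4}$$

*the ceiling of resource $i\le m$ is the $i$th line, and the water level at $\sigma=s_j$ is $y_j$.*

*Proof:* Choose $\tau_j\in(s_j,s_{j+1})$ for $j<J$, and $\tau_J>s_J$. Put

$$\Phi_q=\sum_{i=1}^m\min\{y_q-\alpha_is_q,\ \beta_i\}+(h+1)(J-q+1)y_q .$$

Let $d_j=\Phi_j-\Phi_{j+1}$ for $j<J$, and $d_J=0$. The cave contains:

- $m$ *probes*, with $n_i=A+\varepsilon\alpha_i$ and $p_i=1+\varepsilon\beta_i$;
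- for each $j$, one *drain*, with $n=A+1/\tau_j$ and $p=1+1/h$;
- for each $j$, $h$ *fillers*, with $n=A-1/(h\tau_j)$. One has $p=1+1/h+\varepsilon d_j$, and the others have $p=1+1/h$.

For small $\varepsilon$ and large $A$, all parameters are positive and the ripple is less than $2/h$. The probes have the required ceilings.

Fill the cave at $\sigma=s_q$ to the height $y=y_q$. For small $\varepsilon$, probe $i$ holds $1+\varepsilon\min\{y_q-\alpha_is_q,\beta_i\}$.

If $j\ge q$, then $s_q<\tau_j$, so the $j$th drain and its fillers are free. Together they hold

$$\Big(1-\frac{s_q}{\tau_j}+\varepsilon y_q\Big)+h\Big(1+\frac{s_q}{h\tau_j}+\varepsilon y_q\Big)=(h+1)(1+\varepsilon y_q).$$

If $j<q$, the drain is dry and its fillers are peaked, so they hold $h+1+\varepsilon d_j$. The total is therefore

$$m+(h+1)J+\varepsilon\Big(\Phi_q+\sum_{j<q}d_j\Big)=m+(h+1)J+\varepsilon\Phi_1 .$$

This does not depend on $q$, and we take it as $P_t$. The last drain is free at each prescribed point. Hence $P_t<\sum_ip_i$, and each prescribed height is the unique solution of $V=P_t$. □

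### C. The Number of Regimes

*Definition 3 (Regime):* A regime is a maximal open interval of noise levels on which $(P_1,\dots,P_M)$ is an affine function of $\sigma$.

*Theorem 2: For $\delta\ge0$, the largest number of regimes of a cave with $M$ resources and ripple at most $\delta$ is $\Theta(M+\min\{\delta,1\}M^2)$, with absolute constants.*

*Proof:* See Appendix A. □

*Remark 1:* Equal peak powers give $O(M)$ regimes, but a ripple of 0.1 dB already permits $\Omega(M^2)$. Listing the regime boundaries then takes $\Omega(M^2)$ flops with any amount of memory, since a flop produces only one number.

### D. A Lower Bound on the Computational Complexity

A sweep need not visit every regime, so it requires a separate argument.

*Theorem 3: Fix $\delta>0$, and suppose that $Q\le M$ or $QS^3\le M^2$. There is a family of sweeps with $M$ resources, $Q$ noise levels and ripple at most $\delta$, parametrized by an open cube, with the following property. For every algorithm with $S$ registers and almost every member of the family, every run that gives the correct answers uses*

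$$\Omega\big(M+M\sqrt{Q/S}\big) \tag{5}$$

*flops. The constant depends only on $\delta$. If $Q\le M$, the noise levels may be any prescribed arithmetic progression.*

*Proof:* See Appendix C, which uses the two propositions below. □

The first proposition adapts the segment method of [12], [13] to free comparisons.

*Proposition 2: Let the inputs be affine functions of a vector $\theta$ in an open cube, each depending on at most one coordinate. Let $Q_0$ of the answers be affine in $\theta$, with coefficient matrix $D$, and let $k\le Q_0$. Suppose that any $k$ rows of $D$ have rank greater than $S$ after any $t$ or fewer columns are deleted. Then, for almost every $\theta$, every correct run uses at least $\lfloor Q_0/k\rfloor\,t/2$ flops.*

*Proof:* The controller can generate only countably many finite instruction sequences. Along each one, the registers hold rational functions of $\theta$. The sequence's $Q_0$ outputs either equal the required affine functions identically, or are correct only on a null set. Discard these null sets and consider a correct run at a remaining $\theta$.

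Cut the run after every $k$th of the $Q_0$ answers. In a segment with $f$ flops, the input operands involve at most $2f$ coordinates of $\theta$. The segment's $k$ answers depend on the other coordinates only through the $S$ register values at its start. By the chain rule, their Jacobian with respect to those other coordinates has rank at most $S$. Hence $2f>t$. Summing over the segments proves the claim. □

The matrix will come from a standard incidence grid, due to Elekes. For positive integers $a$ and $r$, let

$$G=\{0,\dots,a-1\}\times\{0,\dots,ar-1\},$$

and let $\Lambda$ be the set of lines with slope in $\{0,\dots,r-1\}$ that meet $G$. Their intercepts are integers in $(-ar,ar)$, so $|\Lambda|\le2ar^2$. Each point of $G$ lies on exactly $r$ of these lines, and each line contains at most $a$ points.

*Proposition 3: There are an absolute constant $c>0$ and an absolute integer $r_0\ge9$ such that the following holds. Suppose that $r_0\le r\le k$, and that $r=k$ or $a\le r$. Then any $k$ rows of the $G\times\Lambda$ incidence matrix have rank at least $k/8$ after any $c\,r^{3/2}k^{1/2}$ or fewer columns are deleted.*

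*Proof:* See Appendix B. □

*Remark 2:* For $Q=M$, Theorem 3 gives $\Omega(M^{3/2}/\sqrt S)$ for every $S$. An $O(M)$-flop sweep therefore needs $\Omega(M)$ registers, whereas $O(1)$ suffice in Proposition 1.

## III. An Efficient Solution of the Sweep

Throughout this section, $M\ge2$ and $Q\le M^2$.

### A. Trial Lines

Write (2) as

$$V(\sigma,\mu)=\sum_{j=1}^{2M}c_j\,(\mu-\ell_j(\sigma))^+,\qquad \ell_j(\sigma)=\alpha_j\sigma+\beta_j, \tag{6}$$

where $c_j=1$ for floors and $c_j=-1$ for ceilings. Put $v_j=c_j(1,\alpha_j,\beta_j)$ and $v(Y)=\sum_{j\in Y}v_j$.

In comparisons only, we regard $\beta_j$ as increased by $j$ times an infinitesimal. The controller settles the resulting ties from the indices. Height at $\sigma_q$ then defines a strict order $<_q$ on the lines, and each pair of lines reverses its order at most once as $q$ grows.

Given a *trial line* $j_q$, let $B_q=\{j:j\le_q j_q\}$ and $v(B_q)=(F_0,F_1,F_2)$. From the trial line up to the next line in this order,

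$$V(\sigma_q,\mu)=F_0\mu-F_1\sigma_q-F_2. \tag{7}$$

A *round* takes at most one trial line for each $q$. It reveals each set $B_q$ to the controller and produces the sums $v(B_q)$. Each sum is used as soon as it appears, so the sums need not all be stored.

### B. Sharing Work Within a Round

*Proposition 4: Let $1\le\rho\le M$. With $O(1)$ registers and $O(M\rho\log M)$ expected flops, the controller can partition the pairs $(q,j)$ into a list of $O(\rho^2)$ boxes. Each box has disjoint sets of lines $E$ and $X$ such that:*

*(a) $E\subseteq B_q\subseteq E\cup X$ whenever $(q,j_q)$ is in the box;*

*(b) $|X|=O((M/\rho)\log M)$;*

*(c) the successive sets $E$ in the list are obtained from the empty set by $O(M\rho\log M)$ insertions and deletions in total.*

*Proof:* See Appendix D. □

*Proposition 5: Consider $g$ noise levels with trial lines, and a set $X$ of lines sorted by slope. All the sets $B_q\cap X$ and sums $v(B_q\cap X)$ can be found with $6g+O(1)$ registers and $O((|X|+g^2)\log M)$ flops.*

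*Proof:* Give level $q$ the key $z_q(\alpha)=\ell_{j_q}(\sigma_q)-\alpha\sigma_q$. Then $j\in B_q$ exactly when $\beta_j\le z_q(\alpha_j)$.

Process $X$ in slope order, keeping the levels in ascending key order, with remaining ties broken by $q$. Keys are affine in $\alpha$, so each pair of levels exchanges order at most once. A binary search over $X$ for each pair locates all exchanges in $O(g^2\log M)$ flops. The controller can therefore maintain the order by at most $\binom g2$ adjacent swaps.

Keep a three-component accumulator $a_s$ for each position $s$ and a three-component offset $o_q$ for each level, all initially zero. The invariant is that the sum so far for level $q$, in position $s$, equals $o_q+a_1+\dots+a_s$.

Line $j$ belongs to $B_q$ for a final segment of positions. If this segment is nonempty, find its first position $s$ by binary search and add $v_j$ to $a_s$. When positions $s$ and $s+1$ are swapped, subtract $a_{s+1}$ from the offset of the level moving up and add it to the other offset. Both steps preserve the invariant, and one prefix summation at the end gives the sums. □

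---

**Algorithm 1** Sweep with $S$ Registers

**Require:** The cave and $\sigma_1<\dots<\sigma_Q$.
**Ensure:** The water levels.

1. Set $k=\min\{\lfloor S/12\rfloor,\,Q,\,\lfloor(M^2/Q)^{1/3}\rfloor\}$ and $\rho=\sqrt{Q/k}$. Sort the lines by slope and build the boxes.
2. For every $q$, make all lines candidates.
3. **while** some $q$ has a candidate **do**
4. &emsp;For each such $q$, draw $j_q$ uniformly from its candidates.
5. &emsp;Perform a round, using (7) to test whether $V(\sigma_q,\ell_{j_q}(\sigma_q))<P_t$.
6. &emsp;If so, record $j_q^*=j_q$ and discard the candidates in $B_q$. Otherwise keep only those in $B_q\setminus\{j_q\}$.
7. **end while**
8. Perform a round with $j_q=j_q^*$, and output $(P_t+F_1\sigma_q+F_2)/F_0$ for each $q$.

---

### C. Computational Complexity of the Sweep

*Theorem 4: There is an absolute constant $S_0$ such that, for $S\ge S_0$ and $Q\le M^2$, Algorithm 1 always solves the sweep with $S$ registers. Its expected number of flops is*

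$$O\Big(\big(M+M\sqrt{Q/S}+(MQ)^{2/3}\big)\log^3M\Big). \tag{8}$$

*Proof:* The value of $V$ at a line is nondecreasing along $<_q$. It is zero at the first line and exceeds $P_t$ at the last. The loop is therefore a binary search, and it ends with $j_q^*$ equal to the last line at which $V<P_t$. At the next line $V\ge P_t$. Thus $F_0>0$, and (7) shows that Step 8 is correct.

Each iteration leaves at most three quarters of the candidates in expectation. The probability that any candidate survives $t$ iterations is at most $2MQ(3/4)^t$, so the expected number of rounds is $O(\log M)$.

To perform a round, visit the boxes in order while maintaining $v(E)$. This costs $O(M\rho\log M)$ flops. Split the trials in each box into groups of size $k$ and at most one smaller group. Apply Proposition 5 to each group, and use $v(B_q)=v(E)+v(B_q\cap X)$. This requires $6k+O(1)\le S$ registers.

There are $Q/k+O(\rho^2)=O(\rho^2)$ groups, and their squared sizes sum to at most $Qk$. A round therefore costs $O((M\rho+Qk)\log^2M)$ flops. The choice of $k$ gives

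$$Qk\le(MQ)^{2/3},\qquad M\rho=O\big(M+M\sqrt{Q/S}+(MQ)^{2/3}\big),$$

which proves (8). □

If $QS^3\le M^2$, then $(MQ)^{2/3}\le M\sqrt{Q/S}$. Theorems 3 and 4 consequently give our main conclusion:

**For $S\ge S_0$ and $QS^3\le M^2$, the optimal worst-case expected number of flops of a sweep is $M+M\sqrt{Q/S}$, to within a factor $O(\log^3M)$.**

The same holds for every $S\ge S_0$ when $Q\le\sqrt M$, since then $(MQ)^{2/3}\le M$.

TABLE I. FLOPS FOR A SWEEP WITH $Q=M$

| Problem and method | Registers | Flops |
|---|---|---|
| No peak powers, Proposition 1 | $O(1)$ | $O(M)$ |
| CFP, repeating [1] | $O(M)$ | $O(M^2)$ |
| CFP, Algorithm 1 | $S_0\le S\le M^{1/3}$ | $O(M^{3/2}S^{-1/2}\log^3M)$, expected |
| CFP, every algorithm | any $S$ | $\Omega(M^{3/2}S^{-1/2})$ |

*Remark 3:* Theorem 4 counts arithmetic rather than total running time. A direct implementation of the controller uses $O(M)$ index operations per level in each round, and $O(MQ\log M)$ in all, in expectation. This is the worst-case order of the comparisons left uncounted in $Q$ calls of [1, Appendix C].

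## IV. Weighted Sweeps With Minimum Powers

The most general problem of [1] maximizes $\sum_iw_i\log_2(1+P_i/(\sigma n_i))$ subject to $\sum_ix_iP_i\le P_t$ and $b_i\le P_i\le p_i$. We assume $w_i,x_i>0$, $0\le b_i\le p_i$ and $\sum_ix_ib_i<P_t<\sum_ix_ip_i$. The optimal $P_i$ is $w_i\mu/x_i-\sigma n_i$ clipped to $[b_i,p_i]$, where $\mu$ is the least level that exhausts the budget.

*Theorem 5: The bounds (5) and (8) hold for sweeps of this problem, in the same ranges of $M$, $Q$ and $S$.*

*Proof:* The lower bound follows from the case $w_i=x_i=1$, $b_i=0$. For the upper bound, observe that

$$x_i(P_i-b_i)=w_i\Big(\mu-\frac{x_i(\sigma n_i+b_i)}{w_i}\Big)^+-w_i\Big(\mu-\frac{x_i(\sigma n_i+p_i)}{w_i}\Big)^+.$$

The sum over $i$ is nondecreasing in $\mu$ and has the form (6) with $c_j=\pm w_i$. Each coefficient can be recomputed in $O(1)$ flops, so sorting by slope costs $O(M\log M)$ flops. The reduced budget $P_t-\sum_ix_ib_i$ is computed once and kept in a register. Section III then applies unchanged. □

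## V. Numerical Example

*Example 1:* Let $n=(1,5,18,29)$, $p=(100,62,8,8)$ and $P_t=146$. Each row of Table II can be checked directly from (3).

TABLE II. RESULTS FOR EXAMPLE 1

| $\sigma$ | $\mu$ | Powers | State of resource 2 |
|---|---|---|---|
| 1 | 69 | 68, 62, 8, 8 | peaked |
| 2 | 71 | 69, 61, 8, 8 | free |
| 3 | 79 | 76, 62, 8, 0 | peaked |
| 4 | 81 | 77, 61, 8, 0 | free |
| 5 | 89 | 84, 62, 0, 0 | peaked |

Resource 1 draws water away from resource 2 as the noise grows. Each time a weak resource dries, the released water returns resource 2 to its peak. In the proof of Theorem 2, about half of the resources or more alternate in this way.

## VI. Conclusions

Peak powers leave the cost of one waterfilling problem linear, but with limited memory they make a sweep polynomially more expensive. For $S\ge S_0$ and $QS^3\le M^2$, we determined this cost up to logarithmic factors. We also determined the worst-case order of the number of regimes for every ripple.

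The bounds do not match in general when $Q>\sqrt M$ and $S>(M^2/Q)^{1/3}$. In particular, we prove no superlinear bound for a sweep with $Q=M$ and unrestricted memory. The lower bounds concern exact answers for worst-case caves, and do not address approximate answers or random channels.

## Appendix

### A. Proof of Theorem 2

On an interval where all states are constant, the powers are affine by (3) and the budget equation. Conversely, states are constant on a regime, since an affine function with values in $[0,p_i]$ that attains a bound at an interior point is constant.

*1) Upper bound:* Resource $i$ is dry exactly when $V(\sigma,\sigma n_i)\ge P_t$. The left side is nondecreasing in $\sigma$, so dryness changes at most once.

Since $V$ is strictly increasing in $\mu$ just below the $i$th ceiling, resource $i$ is peaked exactly when $W_i(\sigma)\le P_t$, where

$$W_i(\sigma)=V(\sigma,\sigma n_i+p_i)=\sum_j\min\{(p_i+\sigma(n_i-n_j))^+,\,p_j\}.$$

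The set of positive terms only shrinks as $\sigma$ grows. Its size $\kappa$ divides $(0,\infty)$ into at most $M$ intervals. On each of them $W_i$ is concave, so $\{W_i>P_t\}$ meets it in an interval.

Each affine piece of $W_i$ has an intercept in $[\kappa p_{\min},\kappa p_{\max}]$. The continuous function $(W_i-P_t)/\sigma$ is therefore decreasing on the whole range where $\kappa p_{\min}>P_t$, and increasing on the whole range where $\kappa p_{\max}<P_t$. Each of these two ranges also meets $\{W_i>P_t\}$ in an interval.

The remaining values of $\kappa$ lie in $[P_t/p_{\max},P_t/p_{\min}]$. Its length is at most $\delta P_t/p_{\max}\le\delta M$. Thus $\{W_i>P_t\}$ has at most $\min\{\delta,1\}M+3$ components. Counting their endpoints and the changes of dryness over all $i$ gives at most $2\min\{\delta,1\}M^2+7M+1$ regimes.

*2) Lower bound:* Take distinct $n_i$ and equal peak powers exceeding $P_t$. The resources other than the best dry one at a time, giving $M$ regimes. It therefore suffices to treat $\delta\le1$ and $\delta M\ge16$.

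Set $h=\lceil2/\delta\rceil$, $J=\lfloor\delta M/8\rfloor$ and $m=M-(h+1)J\ge M/2$. Apply Theorem 1 to the lines $y=1,\dots,m$, with $s_j=j$ and with $y_j$ alternating between $0$ and $m$.

The probes have equal floors, so $P_i=\min\{P_m,1+\varepsilon i\}$ for $i\le m$. On each $[j,j+1]$, the continuous function $P_m$ moves between $1$ and $1+\varepsilon m$. The number of peaked probes thus takes each value $0,\dots,m-1$ on a nonempty open subset of $(j,j+1)$. This gives at least $(J-1)(m-1)=\Omega(\delta M^2)$ regime boundaries. □

### B. Proof of Proposition 3

The Szemerédi–Trotter theorem [14] states that $k$ distinct points and $t$ distinct lines in the real plane have at most $C((kt)^{2/3}+k+t)$ incidences, for an absolute constant $C$.

The chosen rows contain $rk$ ones. Since $r\le k$, deleting $t\le c\,r^{3/2}k^{1/2}$ columns removes at most $C(c^{2/3}+1/r_0+c)\,rk$ of them. Choose $c$ and $r_0$ so that this is at most $rk/2$.

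Let $B$ be the remaining matrix and $\Gamma=BB^{\mathsf T}$. Then $\operatorname{tr}\Gamma\ge rk/2$, and the diagonal entries of $\Gamma$ are at most $r$. Two points share at most one line, so the other entries are $0$ or $1$. Each row has at most $\min\{k,ra\}\le r^2$ off-diagonal ones. Hence $\operatorname{tr}(\Gamma^2)\le2kr^2$. The standard Cauchy–Schwarz bound on the eigenvalues gives

$$\operatorname{rank}B\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}(\Gamma^2)}\ge\frac k8. \qquad\square$$

### C. Proof of Theorem 3

Both hypotheses imply $Q\le M^2$. Put

$$h=\lceil2/\delta\rceil,\qquad k=r_0S,\qquad \gamma=\min\Big\{\frac1{8r_0^{3/2}},\ \frac1{4(h+1)}\Big\}.$$

*1) Few noise levels:* If $Q<4k/\gamma^2$, it suffices to prove an $\Omega(M)$ bound. Take $p_i=2$ and $P_t=M$, and let the $n_i$ vary in a small interval around $1$. Then $\mu(\sigma_1)=1+\sigma_1\sum_in_i/M$. As in Proposition 2, outside a null set a correct run computes this function identically. It must use every $n_i$ as an operand, which takes at least $M/2$ flops.

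*2) Parameters:* From now on $Q\ge4k/\gamma^2$. Define

$$r=r_0\min\{S,\lfloor(M^2/Q)^{1/3}\rfloor\},\qquad a=\big\lfloor\gamma\sqrt{Q/r}\big\rfloor,\qquad u=\Big\lfloor\frac M{8ar^2}\Big\rfloor .$$

We have $r_0\le r\le k$ and $\gamma\sqrt{Q/r}\ge2$. The number $Q_0=a^2r$ of grid points therefore satisfies

$$k\le\gamma^2Q/4\le Q_0\le\gamma^2Q. \tag{9}$$

Moreover, $ar^2\le\gamma\sqrt Q\,r^{3/2}\le\gamma r_0^{3/2}M\le M/8$. Hence $u\ge1$ and

$$u\ge\frac M{16\gamma\sqrt Q\,r^{3/2}}. \tag{10}$$

If $QS^3\le M^2$, then $r=k$. Otherwise $Q\le M$ and $r\ge(M^2/Q)^{1/3}\ge Q^{1/3}$, so $a\le r$. Proposition 3 applies in both cases.

*3) The cave:* For each $\ell\in\Lambda$, take $u$ pairs of probe lines. In each pair, one line is $\ell$ lowered by $1/2$ and the other is $\ell$ raised by $1/2$. This uses at most $4uar^2\le M/2$ probes. A grid point lies between the lines of a pair exactly when it lies on $\ell$. Its vertical distance from each of these probe lines is at least $1/2$.

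We apply Theorem 1 in one of two ways. In both, $(h+1)J\le M/2$, and arbitrary extra probes bring the number of resources to $M$.

(a) Suppose that $Q\le M$, and let the prescribed levels be $\sigma_q=\sigma_1+(q-1)\Delta$. Apply the affine map

$$(x,z)\mapsto(\sigma,y)=(\sigma_1+\Delta(arx+z),\ z)$$

to the grid and the probe lines. The grid points receive the distinct abscissas $\sigma_1,\dots,\sigma_{Q_0}$. For a line $z=sx+b$ with $s\ge0$, the expression $z-sx-b$ has $y$-coefficient $1+s/(ar)>0$ in the new coordinates. The line thus remains nonvertical, and "above" and "below" are preserved. Prescribe all $J=Q_0\le\gamma M$ image points.

(b) Suppose that $Q>M$, and use the coordinates $(\sigma,y)=(x+1,z)$. For each column $x$, prescribe only the points $(x+1,0)$ and $(x+1+\frac1{4r},\,ar-1)$. Then $J=2a\le2\gamma M$.

Consider a probe with horizontal ceiling $y=ar-\frac12$. Between the two prescribed points its power moves continuously from $1$ to $1+\varepsilon(ar-1)$. For each $z\in\{0,\dots,ar-1\}$, select a noise level in this interval at which the power is $1+\varepsilon z$. The probe is free there, so the water level is $y=z$. This point is displaced horizontally by at most $1/(4r)$ from its grid point, and all slopes are below $r$. It therefore lies strictly on the same side of every paired probe line as the grid point. Add arbitrary noise levels to reach $Q$.

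In both cases we have $Q_0$ noise levels indexed by $G$. At each, the water level avoids all paired ceilings, and lies between those of a pair exactly when the grid point is on the pair's line.

*4) The family:* For the $\nu$th pair of $\ell$, add $\theta_{\ell,\nu}\in(0,\eta)$ to the lower probe's peak power and subtract it from the upper probe's. For small $\eta$, the ripple remains at most $\delta$.

Consider the original water level $\mu_q$ belonging to a grid point $q$. At heights near $\mu_q$, a pair changes $V$ by $\theta_{\ell,\nu}$ if $q\in\ell$, and by zero otherwise. Since $\mu_q$ is the least solution, the original $V$ has a positive slope $m_q$ immediately to its left. For small $\eta$, the new water level is consequently

$$\mu_q(\theta)=\mu_q-\frac1{m_q}\sum_{\ell\ni q}\ \sum_{\nu=1}^u\theta_{\ell,\nu}. \tag{11}$$

*5) The count:* The coefficient matrix of (11) is the incidence matrix, with rows rescaled and each column repeated $u$ times. Deleting at most $t=uc\,r^{3/2}k^{1/2}$ columns removes all copies of at most $c\,r^{3/2}k^{1/2}$ lines. By Proposition 3, any $k$ rows retain rank at least $k/8>S$. Proposition 2, (9) and (10) now give at least

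$$\frac{Q_0}{2k}\cdot\frac t2\ \ge\ \frac{c\gamma}{256}\,M\sqrt{\frac Q{r_0S}}$$

flops. Since $Q\ge S$, this proves (5). □

### D. Proof of Proposition 4

We use a discrete form of the sampling method of [15].

*1) The boxes:* Put each line into a sample $R$ independently with probability $\rho/(2M)$, and resample if $|R|>4\rho$. For each line and each sample line, find by binary search over $q$ where their order reverses. This takes $O(M\rho\log M)$ flops, and the rest of the construction needs none.

Adjoin dummy lines at $\pm\infty$. At level $q$, the sample divides the order into gaps $s=0,\dots,|R|$. Gap $s$ consists of the lines $j$ with $j^-\le_qj<_qj^+$, where $j^-$ and $j^+$ are the $s$th and $(s+1)$th sample lines.

A box consists of the pairs $(q,j)$ in gap $s$ over a maximal interval $[q',q'']$ on which $j^-$, $j^+$ and the set of the $s$ lowest sample lines are unchanged. Let $E$ contain the lines at or below $j^-$ at both $q'$ and $q''$. Let $X$ contain all other lines, except those at or above $j^+$ at both ends. Since a pair reverses at most once, (a) holds. Moreover, $X\cap R=\emptyset$, and $E\cap R$ is the set of the $s$ lowest sample lines.

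*2) Their number:* The successive orders of $R$ can be connected by at most $\binom{|R|}2$ adjacent swaps in total. A swap affects at most three gaps, so there are $O(\rho^2)$ boxes. It changes the set of the $s$ lowest sample lines for just one $s$, by exchanging one element. Summing over consecutive boxes of the same gap, with sets $E$ and $E'$, we obtain

$$\sum|(E\triangle E')\cap R|\le|R|^2. \tag{12}$$

*3) Their sizes:* The sets $E$ and $X$ are determined by $(j^-,j^+,q',q'')$. All possible sets $X$ and $E\triangle E'$ therefore belong to a family of $M^{O(1)}$ sets fixed before sampling. For a set $Y$ in this family, consider the inequality

$$|Y|\le\frac{4M}\rho\big(|Y\cap R|+C\ln M\big). \tag{13}$$

It can fail only if the mean of $|Y\cap R|$ exceeds $2C\ln M$ and $|Y\cap R|$ is below half its mean. By the Chernoff bound, this has probability at most $M^{-C/4}$.

For a large constant $C$, a union bound and Markov's inequality show that, with probability at least $1/2$, we have $|R|\le4\rho$ and (13) holds throughout the family. The controller checks (13) for the sets that actually occur and starts again if it fails. The expected number of attempts is at most two.

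Property (b) follows from (13) and $X\cap R=\emptyset$. List the boxes by gap, and within a gap by $q$. The changes of gap require $O(M\rho)$ insertions and deletions in total. By (12) and (13), all other transitions require $O((M/\rho)\rho^2\log M)$. This proves (c). □
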